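# Limits of Label Elimination with Partial Labels and Adaptive Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive nearest neighbors can find the most probable label of an instance from about $1/a$ partially labeled examples, where $a$ is the advantage of that label over all the others. It has been suggested that the same analysis eliminates each suboptimal label at a rate set by the advantage over that label alone. We show that no algorithm achieves this rate, and we determine the true cost. Suppose that bags have at most $b$ labels and that $u$ labels remain in contention. For small $\delta$, avoiding with probability $1-\delta$ the labels beaten with advantage $a$ takes

$$\Theta\Big(\min\Big\{\frac{u^2}{a},\ \frac{bu}{a},\ \frac1{a^2},\ \frac{b^{3/2}}{a^{5/4}}\Big\}\log\frac1\delta\Big)$$

examples. The obstruction is a cycle of pairwise comparisons made at different scales. We also present PL C-$k$NN, an algorithm that attains the bound without knowing $a$, $b$, or $u$.

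## 1 Introduction

In partial labels learning (PLL), the learner sees a bag of candidate labels for each training instance and must predict single labels for new ones (Hüllermeier and Beringer, 2006; Cour et al., 2011). When there are many labels, the data often cannot separate the few best labels of an instance. They may still show that other labels are poor, and a classifier should then avoid those.

Existing guarantees for adaptive nearest neighbors address identification of the best label. Balsubramani et al. (2019) introduced the *advantage* of a query in binary classification and showed that its inverse bounds the sample size, up to logarithms. Errandonea et al. (2026) extended this result to label-aligned bags with the PL A-$k$NN algorithm. After their Theorem 3.3, they remark without proof that analogous arguments give a rate for eliminating each suboptimal label. That rate would depend on the advantage over the label in question, and would apply even when the best label cannot be identified.

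Other adaptive methods make this remark plausible. Not knowing the right neighborhood size usually costs a logarithmic factor (Lepskii, 1990), including for the multiclass method of Puchkin and Spokoiny (2020), which chooses a neighborhood for each class. For model selection under drift, Han et al. (2024) choose a window for each pair of candidates. Their bound for two candidates depends only on that pair, whereas their bound for many candidates uses a drift measure common to all pairs. To our knowledge, it was not known whether guarantees specific to each pair can hold simultaneously.

In this work we show that they hold simultaneously only at a polynomial price. Our contributions are as follows:

- We construct a three-label example in which PL A-$k$NN predicts a label beaten with advantage $a$, although the sample size is exponential in $1/a$.
- We prove lower bounds for all algorithms, both at a query and for the excess risk.
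- We propose PL C-$k$NN, which matches both bounds up to logarithmic factors, and up to constants for small $\delta$.
- We deduce that, with many labels, the optimal dependence on the advantage is $a^{-2}$ for general bags and $a^{-5/4}$ for supervised classification.

## 2 Label elimination and the per-label advantage

### 2.1 Preliminaries

Let $\mathcal X$ be a nontrivial finite-dimensional normed space, and let $\mathcal Y=\{1,\dots,c\}$ with $c\ge2$. Triples $(x,y,s)$ with $s\subseteq\mathcal Y$ are drawn from a distribution $P$. A possibly randomized algorithm receives $n$ independent pairs $(x_l,s_l)$ and returns $h:\mathcal X\to\mathcal Y$. Its risk is $\mathcal R(h)=P(h(x)\ne y)$, and $\mathcal R^*$ is the Bayes risk. We write $\Pr$ for probability over the sample and the algorithm. The letter $C$ denotes an absolute constant that may change between statements.

Let $f_j(x)=P(j\in s\mid x)$, let $f_j(B)=P(j\in s\mid x\in B)$, and let $I(x)=\arg\max_j f_j(x)$. The distribution is *label-aligned* if $I(x)=\arg\max_j P(j\mid x)$ for all $x$. We denote by $\mathcal P_b$ the label-aligned distributions whose bags have at most $b$ labels. Supervised classification is contained in $\mathcal P_1$.

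Let $B(x,r)$ be the closed ball, and let $r_p(x)=\inf\{r\ge0:P(B(x,r))\ge p\}$.

**Definition 2.1.** (Per-label advantage) Let $\mathrm{adv}_{ij}(x)$ be the supremum of $p\gamma^2$ over the pairs $p\in(0,1)$, $\gamma>0$ such that
$$f_i(B(x,r))>f_j(B(x,r))+\gamma\quad\text{for all } r\le r_p(x)\text{ with }P(B(x,r))>0,$$
and zero if there is no such pair. For $j\notin I(x)$, let $\mathrm{adv}(x,j)=\min_{i\in I(x)}\mathrm{adv}_{ij}(x)$.

This is the definition of Errandonea et al. (2026) applied to one pair of labels at a time. We drop their cap $p\le A$, which changes an advantage by at most the constant factor $A$. Their advantage, written $\mathrm{adv}(x)$, is at most $\mathrm{adv}(x,j)$ for every $j\notin I(x)$.

For $a\in(0,1]$, define
$$J(x,a)=\{j\notin I(x):\mathrm{adv}(x,j)\ge a\},\qquad u(x,a)=1+\big|\mathcal Y\setminus(I(x)\cup J(x,a))\big|.$$
Thus $J$ contains the labels to be eliminated, and $u$ counts the labels in contention, with the optimal labels counted once. The largest loss from predicting a label in contention is
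$$\Gamma(x,a)=\max_{i}P(i\mid x)-\min_{j\notin J(x,a)}P(j\mid x).$$

Our bounds use the function
$$\Psi_a(z)=\min\{z^2,\ bz,\ a^{-1},\ b^{3/2}a^{-1/4}\},\qquad z\ge1. \tag{1}$$
It satisfies $\Psi_a(z)\ge\Psi_a(1)=1$ and $\Psi_a(tz)\le t^2\Psi_a(z)$ for $t\ge1$.

### 2.2 Label elimination with PL A-$k$NN

PL A-$k$NN starts with the candidates $\hat s=\mathcal Y$. At step $k$, let $\tau_j$ count the bags containing $j$ among the $k$ nearest neighbors. The algorithm removes every $j$ with
$$\max_{i\in\hat s}\tau_i-\tau_j\ge c_1\sqrt{k\log(cn/\delta)}.$$
It stops when one label remains or after $T$ steps.

**Theorem 2.2.** (Failure with three labels) Fix $c_1>0$. Let $\delta_n\in(0,1)$ and $T_n\le n$ satisfy $\log(n/\delta_n)=o(T_n)$. For all large $n$ there is a distribution in $\mathcal P_2$ on $\mathbb R$, with three labels, such that
$$\mathrm{adv}(0,2)\ge\frac{10^{-4}}{c_1^2\log(3n/\delta_n)}$$
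and PL A-$k$NN returns label $2$ at $x=0$ with probability at least $1/3$. The true label is deterministic, always belongs to the bag, and is never $2$.

**Proof.** See Appendix A.1. □

The parameter conditions of Errandonea et al. (2026) imply the growth condition above. For $\delta_n=n^{-2}$, the failure occurs at $n=e^{\Omega(1/\mathrm{adv}(0,2))}$. A third label removes the best label before the best label can remove label $2$. This refutes the natural reading of their remark, but does not affect their theorems on identifying the best label.

### 2.3 Lower bounds

A different algorithm can avoid the exponential loss above. The next result shows that a polynomial loss remains.

**Theorem 2.3.** (Query-specific lower bound) Let $0<a,\delta\le2^{-11}$, let $1\le u\le c-1$, and let $z=\min\{u,1/\delta\}$. Suppose that an algorithm on $\mathbb R$ with $n$ examples satisfies
$$\Pr\big(h(0)\in J(0,a)\big)\le\delta$$
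for all $P\in\mathcal P_b$ with $u(0,a)\le u$. Then
$$n\ge\frac{\Psi_a(z)}{Ca\log(2z)},\qquad\text{and}\qquad n\ge\frac{\Psi_a(z)}{Ca}\log\frac1\delta\quad\text{if }\delta\le a^2. \tag{2}$$
This holds even for distributions on three points whose bags always contain the true label.

**Proof.** See Appendix A.2. □

The construction is a statistical version of the intransitive lexicographic preferences of Tversky (1969). Near the query, the frequencies of labels $1,\dots,m+1$ rise in steps too small to detect. Their total rise is $m$ times larger, so label $m+1$ clearly beats label $1$. Farther away there are more data, and each label $i$ clearly beats $i+1$. These comparisons form a cycle, and the sample does not reveal which of them hold all the way down to the query. Every prediction may therefore be a label that is beaten with a large advantage.

The loss is a price of adaptation. On each hard distribution, ordinary $k$-NN with one of two fixed values of $k$ avoids the labels responsible for (2) using only $O(a^{-1}\log(1/\delta))$ examples (Appendix A.2).

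The obstruction also appears in the risk. Eliminating $J(x,a)$ at every $x$ would bound the excess risk by $\mathbb E\,\Gamma(x,a)$.

**Theorem 2.4.** (Risk lower bound) Let $0<a,\delta\le2^{-11}$. Let $\mathcal X=\mathbb R^d$ with the maximum norm, where $d\ge2+\log_2n$. Suppose that an algorithm with $n$ examples satisfies
$$\mathbb E\,\mathcal R(h)-\mathcal R^*\le\delta+\mathbb E\,\Gamma(x,a)$$
for all $P\in\mathcal P_b$. Then (2) holds with $z=\min\{c-1,\delta^{-1/2}\}$.

**Proof.** See Appendix A.2. □

## 3 The PL C-$k$NN algorithm

PL C-$k$NN compares every pair of labels at its own scale, and then eliminates whole strongly connected components of the resulting graph.

Fix a query $x$ and let $L=\log(4c^2n^2/\delta)$. Let $N(r)$ be the number of examples in $B(x,r)$, and let $\tau_j(r)$ be the number of their bags that contain $j$. For $w\ge1$, the directed graph $G_w$ on $\mathcal Y$ has an arc $i\to j$ if some *witness radius* $r$ with $N(r)\ge1$ satisfies
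$$\tau_i(r)-\tau_j(r)\ge\sqrt{wN(r)}, \tag{3}$$
$$\tau_i(r')-\tau_j(r')\ge\sqrt{w/n}\,N(r')-4\sqrt{L(\tau_j(r')+L)}\qquad\text{for all }r'\le r. \tag{4}$$
Condition (3) says that $i$ has a significant lead in some ball. Condition (4) says that no smaller ball contradicts this lead.

The graphs lose arcs as $w$ grows, and have none when $w>n$. We write $G_w[\hat s]$ for the subgraph induced by $\hat s$. A *source component* is a strongly connected component that no arc enters. All cycles below are directed.

> **Algorithm 1: PL C-$k$NN**
>
> **Inputs:** query $x$, training examples, confidence parameter $\delta\in(0,1)$, integer $g\ge146$.
>
> 1. Set $\hat s=\mathcal Y$.
> 2. For $w=1,2,4,\dots$, replace $\hat s$ by a source component of $G_w[\hat s]$. Leave the loop as soon as the new $G_w[\hat s]$ has no cycle of length at most $g$.
> 3. Find a distribution $\pi$ on $\hat s$ that minimizes $\max_{i\in\hat s}\pi(\{j:i\to j\text{ in }G_w\})$.
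>
> **Output:** a label $h(x)$ drawn from $\pi$.

Step 2 borrows the repeated passage to undominated components from the voting method of Schulze (2011). Step 3 is a linear program, so the algorithm runs in polynomial time. If $g\ge c$, one label remains after step 2 and no randomization is needed.

### 3.1 Query-specific convergence

**Theorem 3.1.** (Query-specific convergence) Run Algorithm 1 with $g=146\lceil1/\delta\rceil$. Let $P\in\mathcal P_b$, $x\in\mathcal X$, and $a\in(0,1]$. If
$$n\ge\frac{CL}{a}\,\Psi_a\big(\min\{u(x,a),1/\delta\}\big),$$
then $\Pr(h(x)\in J(x,a))\le\delta$.

**Proof.** See Appendix A.3. □

Taking $a=\mathrm{adv}(x)$ gives $u(x,a)=1$, which recovers the identification rate in Theorem 3.2 of Errandonea et al. (2026). For larger $a$, the proof shows that a cycle of strong comparisons must be long. A long cycle can mislead the algorithm only when many labels are in contention, and randomization then limits the damage.

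Let $n^*$ be the least sample size at which some algorithm guarantees $\Pr(h(x)\in J(x,a))\le\delta$ for all $P\in\mathcal P_b$ and all $x$ with $u(x,a)\le u$.

**Corollary 3.2.** (Sample complexity of elimination) Let $0<a,\delta\le2^{-11}$, $1\le u\le c-1$, and $z=\min\{u,1/\delta\}$. Then
$$\frac{\Psi_a(z)}{Ca\log(2z)}\le n^*\le\frac{C\Psi_a(z)}{a}\log\frac{c}{a\delta}.$$
If $\delta\le a^2/c$, then $n^*=\Theta\big(a^{-1}\Psi_a(u)\log(1/\delta)\big)$ with absolute constants.

**Proof.** The lower bounds follow from Theorem 2.3 on a line in $\mathcal X$. Since $\Psi_a\le1/a$, the condition of Theorem 3.1 holds at the displayed upper bound for a large enough constant. If $\delta\le a^2/c$, then $z=u$ and $\log(c/(a\delta))\le2\log(1/\delta)$. □

The table gives the order of $n^*/\log(1/\delta)$ for such $\delta$.

| Task | Supervised ($b=1$) | General bags ($b=c$) |
|---|---|---|
| Identify a best label ($u=1$) | $1/a$ | $1/a$ |
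| Eliminate with $u$ labels in contention | $\min\{u/a,\ a^{-5/4}\}$ | $\min\{u^2/a,\ a^{-2}\}$ |

The size of the bags thus has no effect on identification at a given advantage, but has a polynomial effect on elimination.

### 3.2 Rates of convergence

**Theorem 3.3.** (Rates of convergence) Run Algorithm 1 with $g=146\lceil\delta^{-1/2}\rceil$. Let $P\in\mathcal P_b$. Every $a\in(0,1]$ with
$$n\ge\frac{CL}{a}\,\Psi_a\big(\min\{c-1,\delta^{-1/2}\}\big)$$
satisfies
$$\mathbb E\,\mathcal R(h)-\mathcal R^*\le\delta+\mathbb E\big[\Gamma(x,a)\,\mathbb I\{\mathrm{adv}(x)<CL/n\}\big].$$

**Proof.** See Appendix A.3. □

The high-probability bound in Theorem 3.4 of Errandonea et al. (2026) charges a loss of one to every instance with small advantage. In expectation, Theorem 3.3 charges only the loss $\Gamma(x,a)$ among the labels in contention. By Theorem 2.4, its sample size condition is optimal up to logarithmic factors, and up to constants when $\delta\le a^2/c$.

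## 4 Conclusion

We have determined how far the query-specific guarantees of adaptive nearest neighbors extend to individual labels. Comparisons made at different scales can form cycles, and these multiply the sample size by $\Psi_a$ for every algorithm. PL C-$k$NN pays this price and retains the known rate for identifying the best label.

### Limitations

A logarithmic gap remains when $\delta$ is not small. The lower bounds are worst-case, and for $b>1$ they use bag generation processes that vary with the instance. Theorem 2.4 also uses logarithmic dimension and bags that may omit the true label. We have not optimized the constants or evaluated the algorithm experimentally.

## A Theorems, Lemmas, and Proofs

### A.1 Proof of Theorem 2.2

Let $\Lambda=c_1\sqrt{\log(3n/\delta_n)}$ and $\gamma=1/(100\Lambda)$. Then $\Lambda\to\infty$ and $\Lambda^2=o(T_n)$. Take the following distribution, uniform within each interval.

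| Region | Mass | True label | Bag |
|---|---|---|---|
| $\{0\}$ | $n^{-2}$ | 1 | $\{1\}$ |
| $[1,2]$ | $4\Lambda^2/n$ | 3 | $\{1,3\}$ with probability $(1+\gamma)/2$, else $\{2,3\}$ |
| $[3,4]$ | the rest | 1 | $\{1\}$ with probability $\gamma$, else $\{1,2\}$ |

It is label-aligned. Since $f_1-f_2\ge\gamma$ on its support, $\mathrm{adv}(0,2)\ge\gamma^2$.

With probability tending to one, no example lies at $0$. Let $N$ be the number of examples in $[1,2]$, and write $\tau_j(k)$ for the counts at step $k$. Put
$$U=2(\sqrt N-2\Lambda),\qquad V=\big(\tau_1(N)-\tau_2(N)\big)/\sqrt N.$$
Apply the central limit theorem first to $N$, and then to the bags given $N$. It shows that $(U,V)$ converges in law to independent normal variables with means $(0,0.02)$ and variances one. Moreover,
$$\frac{\tau_1(N)}{\sqrt N}=\Lambda+\frac{U+2V}4,\qquad\frac{\tau_2(N)}{\sqrt N}=\Lambda+\frac{U-2V}4.$$

For $k\le N$ we have $\tau_3(k)=k=\tau_1(k)+\tau_2(k)$, so label $3$ leads. Label $1$ is therefore removed by step $N$ if $U-2V\ge0$. Label $2$ survives these steps if $Y_k:=\tau_1(k)/\sqrt k<\Lambda$ for all $k\le N$.

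We claim that $\max_{k\le N}Y_k-Y_N\to0$ in probability. Let $S_k=\tau_1(k)-(1+\gamma)k/2$. By Kolmogorov's inequality,
$$\max_{k\le N}|S_k|=O_P(\sqrt N),\qquad\max_{N-N^{2/3}\le k\le N}|S_k-S_N|=O_P(N^{1/3}).$$
The claim follows from three cases:

- For $k\le N/8$, we have $Y_k\le\sqrt{N/8}$, whereas $Y_N=\sqrt N/2+O_P(1)$.
- For $N/8<k\le N-N^{2/3}$, we have $Y_k-Y_N\le-N^{1/6}/4+O_P(1)$ uniformly.
- For the remaining $k$, we have $Y_k-Y_N\le S_k/\sqrt k-S_N/\sqrt N=O_P(N^{-1/6})$ uniformly.

Hence the probability that $\hat s=\{2,3\}$ after step $N$ is asymptotically at least the limiting probability of $2V<-|U|$. For centered normal variables this is $\arctan(2)/\pi>0.352$. Shifting one mean by $0.02$ changes it by at most $0.02/\sqrt{2\pi}<0.008$, so it exceeds $1/3$.

After step $N$, the count $\tau_3$ is constant while the threshold $\Lambda\sqrt k$ grows, so label $2$ is never removed. With probability tending to one, $8N\le T_n$ and
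$$\tau_2(8N)-\tau_3(8N)\ge5N\ge\Lambda\sqrt{8N}.$$
Label $3$ is then removed, and the output is $2$. □

### A.2 Proofs of Theorems 2.3 and 2.4

We first give a construction and two lemmas that serve both theorems. Let $\psi(v)=v\min\{v,b\}$. Fix an integer $1\le m\le c-1$, and put
$$\mathcal Z=\{1,\dots,m+1\},\qquad M=\Big\lceil\frac{m+1}b\Big\rceil,\qquad\epsilon=2M\sqrt a,\qquad\kappa=\frac{\epsilon^2}{Mm^2}.$$
Since $M\le2m/\min\{m,b\}$, we have $\kappa\le8a/\psi(m)$. We assume
$$20\,mM\sqrt a\le1,\qquad\text{that is,}\qquad m\epsilon\le1/10. \tag{5}$$

Partition $\mathcal Z$ into $M$ blocks of size at most $b$. Given $\theta\in[1/4,3/4]^{\mathcal Z}$, generate a bag as follows. Choose a uniform block, and keep each of its labels $j$ independently with probability $\theta_j$. If none is kept, use a uniform singleton from $\mathcal Z$. The bag is nonempty, has at most $b$ labels, and satisfies
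$$f_i-f_j=(\theta_i-\theta_j)/M,\qquad f_i\ge1/(4M)\qquad(i,j\in\mathcal Z). \tag{6}$$

For $\omega\in\{0,1\}^{\mathcal Z}$, let $Q_\omega$ be the law of an instance and its bag on two points:

- The *inner point* has mass $1/m^2$ and parameters $\theta_j=\frac14+\epsilon\,(2(j-1)+3\omega_j)$.
- The *outer point* has the remaining mass and parameters $\theta_j=\frac14+\epsilon\,(m+1-j)$.

By (5), all parameters lie in $[1/4,3/4]$. At each point they are distinct, so the most frequent label is unique. Let $i^+=i+1$ for $i\le m$, and let $(m+1)^+=1$. Call $i$ *active* if $(\omega_i,\omega_{i^+})=(1,0)$.

**Lemma A.1.** Suppose that $P$ gives the two points total mass at least $1/2$, with conditional law $Q_\omega$. Let $x$ be another atom whose bag is always $\{i\}$, with $i$ active. Suppose that the inner point is strictly closer to $x$ than the outer point, and that all other support points are strictly farther than both. Then
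$$\{i^+\}\cup(\mathcal Y\setminus\mathcal Z)\subseteq J(x,a).$$

**Proof.** At $x$, label $i$ leads every other label by one. By (5) and (6), at both other points it leads the labels outside $\mathcal Z$ by at least $2\sqrt a$. If $i\le m$, it also leads $i^+$ there by $2\sqrt a$. Taking $p=1/2$ gives advantage at least $2a$ in these cases.

If $i=m+1$, it leads label $1$ by at least $4m\sqrt a$ at $x$ and at the inner point. Taking $p=1/(2m^2)$ gives advantage at least $8a$. □

The next lemma uses a standard change of measure on a hypercube of distributions.

**Lemma A.2.** Let $\omega$ be uniform. Let $\hat\imath\in\mathcal Z$ be computed from $n$ samples of $Q_\omega$ and independent randomness. There is an absolute constant $C_1$ such that, for $1\le\lambda\le m$,
$$\Pr(\hat\imath\text{ is active})\ge\tfrac14(m+1)^{-1/\lambda}e^{-C_1\lambda\kappa n}.$$

**Proof.** We may let each observation consist of the point, the chosen block, and the kept labels, since the estimator can replace empty sets itself. Let $\omega^i$ be $\omega$ with coordinates $(i,i^+)$ reset to $(1,0)$. Let $\rho=dQ_\omega/dQ_{\omega^i}$ for one such observation.

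We have $\rho=1$ unless the point is inner and the block contains $i$ or $i^+$. This event has probability at most $2/(Mm^2)$. At most two parameters change, each by $3\epsilon$, so $|\log\rho|\le24\epsilon$.

Let $\phi(v)=e^{\lambda v}+\lambda e^{-v}-1-\lambda$. Then $\phi(0)=\phi'(0)=0$, and (5) gives $\phi''(v)\le2e^{2.4}\lambda^2$ for $|v|\le24\epsilon$. Since $\mathbb E_{Q_\omega}\rho^{-1}=1$,
$$\mathbb E_{Q_{\omega^i}}\rho^{\lambda+1}=\mathbb E_{Q_\omega}\rho^\lambda=1+\mathbb E_{Q_\omega}\phi(\log\rho)\le1+C_1\lambda^2\kappa,$$
with $C_1=1152e^{2.4}$. Hölder's inequality now gives, for every event $E$,
$$Q^n_{\omega^i}(E)\ge Q^n_\omega(E)^{1+1/\lambda}e^{-C_1\lambda\kappa n}.$$

Let $q_i=\Pr(\hat\imath=i)$. The vector $\omega^i$ is uniform among those that make $i$ active. By Jensen's inequality,
$$\Pr(\hat\imath=i,\ i\text{ active})=\tfrac14\,\mathbb E_\omega Q^n_{\omega^i}(\hat\imath=i)\ge\tfrac14\,q_i^{1+1/\lambda}e^{-C_1\lambda\kappa n}.$$
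Sum over $i$ and use $\sum_iq_i^{1+1/\lambda}\ge(m+1)^{-1/\lambda}$. □

For a prediction $h(x)\in\mathcal Z$, define $\hat\imath$ by $\hat\imath^{\,+}=h(x)$. For other predictions, set $\hat\imath=1$. In either case, $\hat\imath=i$ implies $h(x)\in\{i^+\}\cup(\mathcal Y\setminus\mathcal Z)$.

**Reduction for Theorem 2.3.** Suppose $m\le u$. For each $\omega$ and each active $i$, define $P_{\omega,i}$ as follows. The point $0$ has mass $\kappa\le1/100$, label $i$, and bag $\{i\}$. The remaining mass follows $Q_\omega$, with inner point $1$ and outer point $2$.

At these two points, let the true label be the most frequent label $j^*$ whenever it is in the bag, and the smallest label of the bag otherwise. For $j\ne j^*$,
$$P(j^*\mid x)=f_{j^*}(x)>f_j(x)\ge P(j\mid x).$$
Thus $P_{\omega,i}\in\mathcal P_b$. Lemma A.1 gives $u(0,a)\le m\le u$.

With probability $(1-\kappa)^n\ge e^{-2\kappa n}$, no example lies at $0$, and the sample then has law $Q_\omega^n$. The assumed guarantee therefore gives $\delta\ge e^{-2\kappa n}Q_\omega^n(\hat\imath=i)$ for every active $i$. Sum over the active labels and average over $\omega$. The expected number of active labels is $(m+1)/4$, so Lemma A.2 yields
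$$\delta\ge(m+1)^{-1-1/\lambda}e^{-(C_1+2)\lambda\kappa n}. \tag{7}$$

**Reduction for Theorem 2.4.** Spread mass $1/2$ uniformly over $W=\{-1,1\}^{d-1}\times\{0\}$. The other half follows $Q_\omega$, with the inner point at the origin and the outer point at $(0,\dots,0,3/2)$. From any $x\in W$, these points are at distances $1$ and $3/2$, and the rest of $W$ is at distance $2$.

Draw $\omega$ uniformly. Independently, draw a uniform label $\xi(x)\in\mathcal Z$ for each $x\in W$, and give $x$ the bag $\{\xi(x)\}$.

Fix $\eta\in(0,1)$, and generate the true label independently of the bag given $x$. With probability $\eta$, it is the most frequent label at $x$. Otherwise, it is uniform on $\mathcal Z\setminus\{\xi(x)^+\}$ if $x\in W$ and $\xi(x)$ is active, and uniform on $\mathcal Y$ in all other cases.

Each resulting distribution lies in $\mathcal P_b$. By Lemma A.1, $\Gamma(x,a)\le\eta$ on its support. If $x\in W$ and $\hat\imath=\xi(x)$ is active, the conditional excess risk at $x$ is $\eta+(1-\eta)/m\ge1/m$.

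Fix $x\in W$. It is absent from the sample with probability at least $1-n2^{-d}\ge1/2$, independently of $(\omega,\xi)$. Given this event, the sample can be simulated from $n$ samples of $Q_\omega$ and independent randomness. Moreover, $\xi(x)$ is then independent of $(\hat\imath,\omega)$. Applying Lemma A.2 and summing over $W$ gives
$$\delta+\eta\ge\frac12\cdot\frac12\cdot\frac1m\cdot\frac1{m+1}\cdot\frac14(m+1)^{-1/\lambda}e^{-C_1\lambda\kappa n}. \tag{8}$$

**Choice of $m$.** Let $t=1$ for Theorem 2.3 and $t=2$ for Theorem 2.4, so that $z\le\delta^{-1/t}$. By (7), or by (8) with $\eta\to0$,
$$\delta\ge\tfrac1{16}(m+1)^{-t-1/\lambda}e^{-(C_1+2)\lambda\kappa n}. \tag{9}$$

Put $K=\min\{z,a^{-1/2},b^{1/2}a^{-1/4}\}$. Expanding the minima gives $\psi(K)=\min\{\Psi_a(z),ba^{-1/2}\}$. This equals $\Psi_a(z)$, because $ba^{-1/2}=(a^{-1})^{1/3}(b^{3/2}a^{-1/4})^{2/3}$.

Take $m=\max\{1,\lfloor K/128\rfloor\}$. Then $K/256\le m\le z$, so $\kappa\le Ca/\Psi_a(z)$. Condition (5) holds, and
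$$(m+1)^t\le\frac1{64\delta},\qquad m+1\le\frac{a^{-1/2}}{16}.$$
For $m=1$, these three facts follow from $M\le2$ and $a,\delta\le2^{-11}$. Otherwise, they follow from $m\le K/128$ and $mM\le2\max\{m,m^2/b\}$.

Taking $\lambda=\log_2(m+1)\le\log_2(2z)$ in (9) gives $(C_1+2)\lambda\kappa n\ge\log2$. This is the first bound in (2).

If $\delta\le a^2$, take $\lambda=1$. Since $16(m+1)^3\le a^{-3/2}\le\delta^{-3/4}$, we obtain $(C_1+2)\kappa n\ge\frac14\log(1/\delta)$. This is the second bound. □

**Comparison with $k$-NN.** On $P_{\omega,i}$, use $k=n$ if $i\le m$, and $k=\lceil n/(2m^2)\rceil$ if $i=m+1$. Break distance ties independently of the bags. This rule never predicts outside $\mathcal Z$. In the first case, Hoeffding's inequality bounds the probability of predicting $i^+$ by $e^{-2na}$. In the second case, all $k$ neighbors lie in $B(0,1)$ except with probability $e^{-n/(8m^2)}\le e^{-50na}$. Given that they do, Hoeffding's inequality gives the bound $e^{-4na}$.

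### A.3 Proofs of Theorems 3.1 and 3.3

We need four lemmas. The first shows that an advantage produces an arc.

**Lemma A.3.** Suppose $na\ge2^{18}L$. With probability at least $1-\delta/2$, every pair in $I(x)\times J(x,a)$ is an arc of $G_w$ for all $w\le na/16$.

**Proof.** Fix such a pair $(i,j)$, and choose $(p,\gamma)$ in Definition 2.1 with $p\gamma^2>a/2$. Let $D_l=\mathbb I\{i\in s_l\}-\mathbb I\{j\in s_l\}$.

First fix $r\le r_p(x)$ and $\nu\in(0,1/2]$. Consider the variable that equals $(1-\nu D_l)e^{\nu\gamma}$ if $x_l\in B(x,r)$, and equals one otherwise. Its mean is at most one. By Markov's inequality, the product of these variables over a fixed set of examples is at most $e^L$, except with probability $e^{-L}$.

Use primes for the counts over this set of examples. We have $\log(1-v)\ge-v-v^2$ for $|v|\le1/2$, and $D_l^2\le D_l+2\,\mathbb I\{j\in s_l\}$. The bound on the product therefore implies
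$$(1+\nu)(\tau_i'-\tau_j')\ge\gamma N'-2\nu\tau_j'-L/\nu.$$
Take a union bound over $\nu=\frac12\sqrt{L/(t+L)}$ for $t=0,\dots,n-1$. For a set of $n-1$ examples, the choice $t=\tau_j'$ gives
$$\tau_i'-\tau_j'\ge\tfrac23\gamma N'-3\sqrt{L(\tau_j'+L)}.$$

For each $l$, condition on $x_l$. If $\|x_l-x\|\le r_p(x)$, apply this bound at radius $\|x_l-x\|$ to the other $n-1$ examples. Adding example $l$ back costs at most $5/3\le L$. Every nonempty ball around $x$ has the same counts as one whose radius is a sample distance. Hence, except with probability $n^2e^{-L}$,
$$\tau_i(r)-\tau_j(r)\ge\tfrac23\gamma N(r)-4\sqrt{L(\tau_j(r)+L)}\qquad\text{for all }r\le r_p(x). \tag{10}$$
This gives (4), since $\sqrt{w/n}\le\sqrt a/4\le2\gamma/3$.

By Chernoff's bound, $N:=N(r_p(x))\ge np/2$ except with probability $e^{-np/8}\le e^{-L}$. In that case $N\ge L$ and $\gamma\sqrt N\ge\sqrt{na}/2$. At $r=r_p(x)$, the right side of (10) is then at least
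$$\sqrt N\big(\sqrt{na}/3-4\sqrt{2L}\big)\ge\sqrt{naN}/4\ge\sqrt{wN}.$$
This gives (3). The total failure probability over all pairs is at most $c^2(n^2+1)e^{-L}\le\delta/2$. □

The next lemma is deterministic, and explains the four terms of $\Psi_a$.

**Lemma A.4.** Suppose that all bags have at most $b$ labels. If $G_w$ has a cycle of length at most $z+1$, then $w\le256L\,\Psi_{w/n}(z)$.

**Proof.** Let $\alpha=w/n\le1$. Choose a witness radius for each arc of the cycle, and evaluate all counts at the smallest of these radii. Let $t$ be the largest count $\tau_j$ on the cycle, and let $t-H$ be the smallest. Applying (3) to the arc with the smallest radius gives
$$w\le H^2/N,\qquad0<H\le t\le N.$$
If $t\le L$, then $w\le L$ and we are done.

Otherwise, put $\sigma=4\sqrt{2Lt}$. Condition (4) applies at this radius to every arc $i\to j$ of the cycle, and gives
$$\tau_j-\tau_i\le\sigma-\sqrt\alpha N.$$
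Summing around the cycle shows that $\sqrt\alpha N\le\sigma$.

Let $v=H/(2\sigma)$ and $q=t/N\le1$. Walk backward along the cycle from a label with count $t$. After $k<v$ steps, the count is at least $t-k\sigma>t-H/2\ge t/2$. The walk has thus not reached a label with the smallest count, so it visits $\lceil v\rceil$ distinct labels and omits at least one. The counts of all labels sum to at most $bN$. Together with $\sqrt\alpha N\le\sigma$, these facts give
$$v\le z,\qquad vq\le2b,\qquad v\le\frac q{2\sqrt\alpha}.$$
The last two inequalities imply $v^2\le b/\sqrt\alpha$. Consequently,
$$v^2q\le\min\{z^2,\ 2bz,\ \alpha^{-1},\ 2b^{3/2}\alpha^{-1/4}\}\le2\Psi_\alpha(z).$$
The result follows from $w\le H^2/N=128Lv^2q$. □

We now use a theorem of Shen (2002), which refines one of Chvátal and Szemerédi (1983): *a simple directed graph with $D$ vertices and minimum out-degree at least $r\ge1$ has a cycle of length at most $D/r+73$.*

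**Lemma A.5.** Let $g\ge146$. If a finite directed graph has no cycle of length at most $g$, then some distribution $\pi$ on its vertices gives mass at most $2/g$ to every out-neighborhood.

**Proof.** Suppose not. By the minimax theorem, some distribution $\mu$ gives mass greater than $2/g$ to every in-neighborhood. By continuity, we may take $\mu$ positive and rational, with common denominator $D$.

Replace each vertex $i$ by $D\mu_i$ copies, and each arc by all arcs between the corresponding copies. Every in-degree now exceeds $2D/g$. Shen's theorem, with the arcs reversed, gives a cycle of length at most $g/2+73\le g$. Its projection is a closed walk in the original graph, and so contains a cycle of length at most $g$. This is a contradiction. □

**Lemma A.6.** Let $P\in\mathcal P_b$ and $u=u(x,a)$. If $na\ge2^{18}L\,\Psi_a(\min\{u,g\})$, then
$$\Pr\big(h(x)\in J(x,a)\big)\le\frac\delta2+\frac2g\,\mathbb I\{u\ge g\}.$$

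**Proof.** Write $I=I(x)$ and $J=J(x,a)$, and assume the event of Lemma A.3. Let $w_0$ be the power of two in $(na/32,na/16]$. Since $\Psi_{w_0/n}\le32\Psi_a$, Lemma A.4 shows that $G_{w_0}$ has no cycle of length at most $\min\{u,g\}+1$.

After the round with parameter $w$, no arc of $G_w$ enters $\hat s$ from $\mathcal Y\setminus\hat s$. This follows by induction, because each round chooses a source component and later graphs have no new arcs.

Let $w_1$ be the smaller of $w_0$ and the last value of $w$ in the loop. Let $V$ be the set $\hat s$ after that round. Then $G_{w_1}[V]$ is strongly connected and has no cycle of length at most $\min\{u+1,g\}$.

If $V\cap J=\emptyset$, the output avoids $J$. Suppose therefore that $V$ meets $J$. Every pair in $I\times J$ is an arc of $G_{w_1}$, and no arc enters $V$, so $I\subseteq V$.

Take a shortest path in $G_{w_1}[V]$ from $V\cap J$ to $I$. Its interior avoids $I\cup J$, and hence has at most $u-1$ labels. The arc from its last label to its first closes a cycle of length at most $u+1$. If $u<g$, this is a contradiction.

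If $u\ge g$, then $G_{w_1}[V]$ has no cycle of length at most $g$, so the loop ends at $w_1$. The set $V\cap J$ lies in the out-neighborhood of any $i\in I$. Lemma A.5 gives $\pi(J)\le2/g$. □

**Proof of Theorem 3.1.** We have $2/g\le\delta/2$ and $\min\{u,g\}\le292\min\{u,1/\delta\}$. The result follows from Lemma A.6 and $\Psi_a(tz)\le t^2\Psi_a(z)$. □

**Proof of Theorem 3.3.** We have $\min\{u(x,a),g\}\le292\min\{c-1,\delta^{-1/2}\}$. For large enough $C$, Lemma A.6 therefore applies at every $x$.

Fix $x$ and write $u=u(x,a)$. At least $u$ labels lie outside $J(x,a)$, so one of them has conditional probability at most $1/u$. It follows that $\max_iP(i\mid x)\le\Gamma(x,a)+1/u$. A prediction outside $J(x,a)$ thus costs at most $\Gamma(x,a)$, and any prediction costs at most $\Gamma(x,a)+1/u$. The expected excess risk at $x$ is at most
$$\Gamma(x,a)+\frac1u\Big(\frac\delta2+\frac2g\,\mathbb I\{u\ge g\}\Big)\le\Gamma(x,a)+\frac\delta2+\frac2{g^2}\le\Gamma(x,a)+\delta.$$

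Now suppose that $\mathrm{adv}(x)\ge a':=2^{18}L/n$. Then $J(x,a')=\mathcal Y\setminus I(x)$ and $u(x,a')=1$. By Lemma A.6 with $a'$ and label alignment, $h(x)$ is a Bayes label except with probability $\delta/2$. Integrating these two bounds over $x$ completes the proof. □
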